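# Is There a Fourth Rule? Sure Loss, Order Independence, and a Harmonic Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong and Meng compared three rules for updating Choquet capacities (the generalized Bayes rule, Dempster's rule and the Geometric rule) and found a defect in each. We ask whether a fourth rule could do better. We consider all rules that reduce to Bayes' rule for precise priors, do not depend on the resolution of the sample space, and allow an event of known probability to be conditioned on first. No formula and no continuity is assumed. For capacities of order three or more, including belief functions, there is a tightest such rule that never incurs sure loss: the *harmonic mean* of the generalized Bayes and Geometric lower probabilities. For capacities of order two, it is the generalized Bayes rule itself. We also find the tightest rule for each bound on the number of possible observations. We then prove that Dempster's rule and the Geometric rule are the only rules in the class that are indifferent to the order of the evidence. Hence order independence forces sure loss, and so does the ability to learn from a vacuous prior.

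## 1. Three rules, but why three?

Conditioning a precise probability comes with two guarantees. The prior probability of an event is an average of its posterior probabilities, so it cannot rise whatever is observed. Evidence may also be entered in stages or all at once, with the same result.

For imprecise probabilities these guarantees come apart. The generalized Bayes rule keeps a version of the first and loses the second (Fagin and Halpern, 1991; Jaffray, 1992). Dempster's rule and the Geometric rule keep the second and lose the first. Gong and Meng (2021) showed that the latter two also err in opposite directions: on a binary partition, if one dilates an event then the other contracts it. This invites a search for a rule between them.

### 1.1 Two examples with room in the middle

Both examples are taken from Gong and Meng.

**Example 1** (*Three prisoners*). One of three prisoners is chosen at random for parole. The first asks the guard to name one of the other two who was not chosen. Whichever name he hears, his chance of $1/3$ becomes $1/2$ under Dempster's rule, $0$ under the Geometric rule, and $[0,1/2]$ under the generalized Bayes rule. Only the last answer escapes sure loss. Does it need to be so wide?

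**Example 2** (*A poll with missing answers*). Voters are asked for one of two candidates and one of two parties. Each of the eight complete or partial response patterns has frequency $0.1$, and the remaining voters answer neither question. A candidate's support lies in $[0.3,0.7]$. Given either party, Dempster's rule widens this to $[2/7,5/7]$ and the Geometric rule narrows it to $[1/3,2/3]$. Can a rule cancel the two effects, and at what price?

### 1.2 What is shown here, and what was known?

Section 2 defines *regular* rules by three requirements that the three classical rules all meet. Section 3 determines which regular rules avoid sure loss, and characterizes the generalized Bayes rule by the absence of contraction. Section 4 proves that exactly two regular rules are order independent. Section 5 examines the assumptions.

The closest precedent is Grove and Halpern (1998), who build on a symmetry argument of van Fraassen. Our invariance and order requirements are adapted from theirs. They treat arbitrary sets of probabilities and also postulate that a set is updated member by member, which excludes both Dempster's rule and the Geometric rule.

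Earlier characterizations of those two rules begin with a restricted form. Dubois and Prade (1990) use a Cox-type axiom, in which the posterior is computed from upper probabilities alone or from lower probabilities alone. Klawonn and Smets (1992) work with linear transformations of the mass function. Gilboa and Schmeidler (1993) work with updates of preferences that fix an act outside the observed event. We impose no such form.

The generalized Bayes rule is known to be singled out by coherence (Walley, 1991; see also Miranda and Montes, 2013), which is a stronger demand than avoiding sure loss. For possibility measures, Walley and de Cooman (1999) determined which conditioning rules of a local form are coherent. A harmonic mean appears there too, of a different pair: Dempster's rule and natural extension. To our knowledge, the classifications below are new.

## 2. Capacities and regular updating rules

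### 2.1 Capacities

All sample spaces are finite. A *capacity* is an increasing set function $\underline P$ with $\underline P(\emptyset)=0$ and $\underline P(\Omega)=1$. Its conjugate is $\overline P(A)=1-\underline P(A^c)$. An event $A$ is *sharp* if $\underline P(A)=\overline P(A)$.

For $k\ge2$, the class $\mathcal C_k$ consists of the *$k$-monotone* capacities, or capacities of order $k$:
$$\underline P\Big(\bigcup_{i=1}^kA_i\Big)\ge\sum_{\emptyset\ne I\subseteq\{1,\dots,k\}}(-1)^{|I|-1}\underline P\Big(\bigcap_{i\in I}A_i\Big).$$
The *mass function* $m$ is defined by $\underline P(A)=\sum_{F\subseteq A}m(F)$. The class $\mathcal C_\infty=\bigcap_k\mathcal C_k$ of *belief functions* consists of the capacities with $m\ge0$. Throughout, $2\le k\le\infty$. We use two published results.

**Fact 1** (Shapley, 1971). If $\underline P\in\mathcal C_2$, then for every chain of events there is a probability $P\ge\underline P$ that equals $\underline P$ on the chain.

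**Fact 2** (Sundberg and Wagner, 1992). If $\underline P\in\mathcal C_k$ and $\underline P(B)>0$, then $\mathcal C_k$ contains the generalized Bayes posterior
$$\underline P_{\mathfrak B}(A\mid B)=\frac{\underline P(A\cap B)}{\underline P(A\cap B)+1-\underline P(A\cup B^c)}.$$

### 2.2 What we ask of a rule

An *updating rule on $\mathcal C_k$* assigns to each prior $\underline P\in\mathcal C_k$, on any finite space, and each $B$ with $\underline P(B)>0$, a posterior $\underline P_\bullet(\cdot\mid B)\in\mathcal C_k$ with $\underline P_\bullet(B\mid B)=1$. Then $\underline P_\bullet(A\mid B)=\underline P_\bullet(A\cap B\mid B)$, so it suffices to consider $A\subseteq B$.

We say that the rule *can pause at $B$* if, for every $C\subseteq B$ with $\underline P(C)>0$, we have $\underline P_\bullet(C\mid B)>0$, and updating $\underline P_\bullet(\cdot\mid B)$ on $C$ gives $\underline P_\bullet(\cdot\mid C)$.

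**Definition 2.1** (*Regularity and order independence*). A rule is *regular* if the following hold.

- **(R1)** It is Bayes' rule when the prior is precise.
- **(R2)** For any map $f:\Omega\to\Omega'$, the image $\underline P'=\underline P\circ f^{-1}$ satisfies $\underline P'_\bullet(A\mid B)=\underline P_\bullet(f^{-1}A\mid f^{-1}B)$.
- **(R3)** It can pause at every sharp event.

It is *order independent* if it can pause at every event.

By (R2), relabelling outcomes, merging irrelevant distinctions or listing impossible outcomes does not change the answer. By (R3), to study part of a stratum of known size, one may first restrict the model to that stratum. Order independence implies (R3).

### 2.3 A triangle of rules

For $A\subseteq B$, define the *profile* $(a,c,t,r)$ by
$$a=\underline P(A),\qquad a+c=\underline P(B),\qquad a+t=\underline P(A\cup B^c)-\underline P(B^c),\qquad a+c+t+r=\overline P(B).$$
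All four numbers are nonnegative by 2-monotonicity.

For a belief function, $a$ is the mass of the sets inside $A$, and $c$ is the mass of the other sets inside $B$. The sets that meet both $B$ and $B^c$ have mass $t+r$. Of this, $t$ comes from those whose intersection with $B$ lies inside $A$.

For $0\le\alpha\le\beta\le1$, put
$$\underline P_{\alpha,\beta}(A\mid B)=\frac{a+\alpha t}{a+\alpha t+c+\beta r}.\tag{2.1}$$
The corners of this triangle are the Geometric rule, Dempster's rule and the generalized Bayes rule:
$$\underline P_{\mathfrak G}=\underline P_{0,0},\qquad \underline P_{\mathfrak D}=\underline P_{1,1},\qquad \underline P_{\mathfrak B}=\underline P_{0,1}.$$
The edge $\beta=1$ is the relative maximum likelihood rule of Cheng (2022), applied to capacities.

**Lemma 2.2.** *Each rule (2.1) is a regular rule on every $\mathcal C_k$.*

*Proof.* The set function
$$\nu(E)=(\beta-\alpha)\underline P(E)+(1-\beta)\underline P(E\cap B)+\alpha\{\underline P(E\cup B^c)-\underline P(B^c)\}$$
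is a sum of $k$-monotone functions, and $\nu(B)>0$. For $A\subseteq B$ it satisfies $\nu(A)=a+\alpha t$ and $\nu(\Omega)-\nu(A\cup B^c)=c+\beta r$. So (2.1) is the generalized Bayes posterior of $\nu/\nu(\Omega)$, and it lies in $\mathcal C_k$ by Fact 2.

Requirements (R1) and (R2) are evident. If $B$ is sharp, then $t=r=0$ and the posterior is $\underline P(\cdot\cap B)/\underline P(B)$. Add the inequalities
$$\underline P(E)+\underline P(B)\le\underline P(E\cap B)+\underline P(E\cup B),\qquad \underline P(E\cup B)+\underline P(B^c)\le1+\underline P(E\setminus B).$$
Together with superadditivity, they give $\underline P(E)=\underline P(E\cap B)+\underline P(E\setminus B)$. Updating on $B$ therefore divides the profile of any $A\subseteq C\subseteq B$ by $\underline P(B)$. This leaves (2.1) unchanged, which proves (R3). ∎

### 2.4 Four numbers are enough

We do not assume that a regular rule lies in the triangle. The next lemma shows that it is still controlled by the profile.

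The *marginal* of a pair $A\subseteq B$ is the image of the prior under the map sending $A$, $B\setminus A$, $B^c$ to $1,2,3$. Write its masses as $m_1,m_{12}$, and so on. Then
$$a=m_1,\qquad c=m_2+m_{12},\qquad t=m_{13},\qquad r=m_{23}+m_{123}.$$
On three points, membership of $\mathcal C_2$ amounts to
$$m_i\ge0,\qquad m_{ij}\ge0,\qquad m_{ij}+m_{123}\ge0.\tag{2.2}$$
Only the *top mass* $m_{123}$ can be negative, and 3-monotonicity rules that out.

**Lemma 2.3** (*Reduction*). *For every regular rule there is a function $h$, homogeneous of degree zero, such that $h(a,c,0,0)=a/(a+c)$ and*
$$\underline P_\bullet(A\mid B)\le h(a,c,t,r),$$
*with equality whenever the top mass is nonnegative.*

*Proof.* By (R2), $\underline P_\bullet(A\mid B)$ is a function $\varphi(m)$ of the marginal. Let $m^\circ$ be the belief function with masses $a,c,t,r,m_3$ on $\{1\},\{2\},\{1,3\},\{2,3\},\{3\}$.

Suppose first that $m_{123}\ge0$. Adjoin a set $Z$ of $N$ new points. Move the mass $m_{12}$ to $\{2\}\cup Z$ and the mass $m_{123}$ to $\{2,3\}\cup Z$, and condition on $\{1,2\}\cup Z$. The event $\{1\}$ has marginal $m^\circ$, while $\{1,z\}$ has marginal $m$ for every $z\in Z$.

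By Fact 1, some $P$ dominating the posterior has $P(\{1\})=\varphi(m^\circ)$. Some $z\in Z$ has $P(\{z\})\le1/N$, so
$$\varphi(m^\circ)\le\varphi(m)\le P(\{1,z\})\le\varphi(m^\circ)+1/N.$$
Hence $\varphi(m)=\varphi(m^\circ)$.

For general $m$, adjoin one point $z$ and move the mass of each $F\ni2$ to $F\cup\{z\}$. The new capacity is the old one composed with a map of events that preserves inclusions and intersections, so it is $k$-monotone. Condition on $\{1,2,z\}$. The event $\{1\}$ has marginal $m$. The larger event $\{1,z\}$ has the same profile, and its top mass is $r\ge0$. Thus $\varphi(m)\le\varphi(m^\circ)$.

If $B$ is sharp, (2.2) forces $m_{13}=m_{23}=m_{123}=0$. Then $m^\circ$ is precise, and (R1) gives $\varphi(m)=a/(a+c)$.

Finally, put masses proportional to $a,c,t,r,e$ on $\{1\},\{2\},\{1,3\},\{2,3\},\{4\}$. Updating on the sharp event $\{1,2,3\}$ deletes $e$ and renormalizes. By (R3), $\varphi(m^\circ)$ therefore depends only on the ratios $a:c:t:r$. Call it $h$. ∎

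## 3. How tight can a rule be without sure loss?

We follow Gong and Meng's definitions. Let $\mathcal B$ be a partition whose cells have positive lower probability. It incurs *sure loss* if, for some event $A$,
$$\min_{B\in\mathcal B}\underline P_\bullet(A\mid B)>\overline P(A).$$
A displacement in the other direction is the same statement about $A^c$. The partition *contracts* $A$ if
$$\underline P(A)\le\min_{B\in\mathcal B}\underline P_\bullet(A\mid B)\quad\text{and}\quad\max_{B\in\mathcal B}\overline P_\bullet(A\mid B)\le\overline P(A),$$
with at least one inequality strict.

Inequalities between rules are meant for all priors and events. A rule with larger lower probabilities has tighter intervals.

### 3.1 The exact frontier

**Theorem 3.1** (*The tightest rule for $n$ cells*). *Let $n\ge2$, and put*
$$\beta=\begin{cases}1-1/n,&k=2,\\ 1/2,&3\le k\le\infty.\end{cases}$$
*A regular rule on $\mathcal C_k$ avoids sure loss on all partitions with at most $n$ cells if and only if $\underline P_\bullet\le\underline P_{1/n,\beta}$.*

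*Proof. Sufficiency.* Let the partition have $N\le n$ cells. For each ordering $\sigma$ of the cells, Fact 1 gives a probability $P_\sigma\ge\underline P$ that equals $\underline P$ on every initial union of cells. Let $P$ be the average of the $P_\sigma$, as in the construction of the Shapley value.

Fix a cell $B$ and an event $A\subseteq B$. If $S$ is the union of the cells before $B$, then
$$P_\sigma(A)\ge\underline P(S\cup A)-\underline P(S),\qquad P_\sigma(B\setminus A)\le\Delta(S):=\underline P(S\cup B)-\underline P(S\cup A).$$
The first bound is always at least $a$, and it equals $a+t$ when $B$ comes last. Hence $P(A)\ge a+t/n$.

By 2-monotonicity, $\Delta(S)\le\Delta(B^c)=c+r$. When $B$ comes first, $\Delta(S)=c$. Hence $P(B\setminus A)\le c+(1-1/n)r$.

If $k\ge3$, pair each ordering with its reverse, which replaces $S$ by $T=B^c\setminus S$. The 3-monotonicity inequality for $S\cup B$, $T\cup B$ and $A\cup B^c$ rearranges to
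$$\Delta(S)+\Delta(T)\le\Delta(\emptyset)+\Delta(B^c)=2c+r.$$
Hence $P(B\setminus A)\le c+r/2$.

In both cases $P(\cdot\mid B)\ge\underline P_{1/n,\beta}(\cdot\mid B)\ge\underline P_\bullet(\cdot\mid B)$ for every cell. For any event $A$, the law of total probability now gives
$$\min_B\underline P_\bullet(A\mid B)\le P(A)\le\overline P(A).$$

*Necessity.* Fix a profile $(a,c,t,r)$. Take $n$ cells $B_i=\{u_i,w_i\}$, and let $A=\{u_1,\dots,u_n\}$. Let the prior be proportional to
$$\nu(E)=a|E\cap A|+c|E\setminus A|+t\,\mathbf 1\{A\subseteq E\}+r\,\kappa(|E\setminus A|),$$
where
$$\kappa(j)=\max(j-1,0)\ \text{ if }k=2,\qquad \kappa(j)=\frac1{n-1}\binom j2\ \text{ if }k\ge3.$$
The first $\kappa$ is convex and gives a 2-monotone prior. The second puts equal masses on the pairs in $A^c$ and gives a belief function. Both satisfy
$$\kappa(1)=0,\qquad\kappa(n)-\kappa(n-1)=1,\qquad\kappa(n)=n\beta.$$

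Each pair $\{u_i\}\subseteq B_i$ therefore has profile proportional to $(a,c,t,r)$ and top mass zero. By Lemma 2.3, $\underline P_\bullet(A\mid B_i)=h(a,c,t,r)$ for every $i$. The event $A$ is sharp, with
$$\overline P(A)=\frac{a+t/n}{a+t/n+c+\beta r}.$$
To avoid sure loss, $h(a,c,t,r)$ must be at most this number. Lemma 2.3 then gives $\underline P_\bullet\le\underline P_{1/n,\beta}$. ∎

For $n=2$ and every $k$, the tightest rule is the *midpoint rule*
$$\underline P_{1/2,1/2}(A\mid B)=\frac{a+(a+t)}{\underline P(B)+\overline P(B)}.$$
It adds the numerators and the denominators of the Geometric rule and Dempster's rule. On binary partitions, then, the two counteracting rules can be pooled into one that never incurs sure loss.

### 3.2 The harmonic rule

**Definition 3.2.** The *harmonic rule* is $\underline P_{\mathfrak H}=\underline P_{0,1/2}$. That is,
$$\underline P_{\mathfrak H}(A\mid B)=\frac{a}{a+c+r/2}=\frac{2}{\underline P_{\mathfrak B}(A\mid B)^{-1}+\underline P_{\mathfrak G}(A\mid B)^{-1}},$$
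with value $0$ when $a=0$.

By Lemma 2.2, it sends belief functions to belief functions. The bounds in Theorem 3.1 decrease with $n$, and passing to the limit gives the following.

**Theorem 3.3** (*The tightest rule without sure loss*). *A regular rule on $\mathcal C_k$ never incurs sure loss if and only if*
$$\underline P_\bullet\le\underline P_{\mathfrak H}\quad(3\le k\le\infty),\qquad\qquad \underline P_\bullet\le\underline P_{\mathfrak B}\quad(k=2).$$

Gong and Meng observed that none of their three rules both avoids sure loss and revises a vacuous interval. Both bounds above vanish when $a=0$, so their observation extends to all regular rules.

**Corollary 3.4.** *If a regular rule never incurs sure loss, then every event with prior interval $[0,1]$ has posterior interval $[0,1]$.*

**Example 1 cont.** The first prisoner's parole has profile $(0,\frac13,\frac13,0)$, and its complement has profile $(\frac13,0,0,\frac13)$. Rule (2.1) gives
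$$\Big[\frac{\alpha}{1+\alpha},\ \frac{\beta}{1+\beta}\Big].$$
This is the range of Bayesian answers when the guard, if free to choose, utters the observed name with a probability in $[\alpha,\beta]$. The midpoint rule gives $1/3$. Of the four answers that Gong and Meng discuss, this is the one that none of their rules produces. The harmonic rule gives $[0,1/3]$.

**Example 2 cont.** The profile is $(0.1,0.2,0.1,0.3)$. The midpoint rule returns exactly the prior interval $[0.3,0.7]$. The harmonic rule gives $[2/9,7/9]$, against $[1/6,5/6]$ for the generalized Bayes rule.

### 3.3 Every improvement contracts

Gong and Meng proved that the generalized Bayes rule never contracts, and Caprio and Seidenfeld (2023) studied contraction under several other procedures. Here is a converse.

**Theorem 3.5.** *If a regular rule satisfies $\underline P_\bullet\ge\underline P_{\mathfrak B}$ and never contracts on a binary partition, then it is the generalized Bayes rule.*

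*Proof.* Otherwise Lemma 2.3 gives a profile and a number $\tau$ with
$$\frac a{a+c+r}<\tau<h(a,c,t,r).$$
Choose $a'$ with $a'/(a'+1+t)=\tau$. Put masses proportional to $a,c,t,r,a',1$ on
$$\{1\},\quad\{1,2\},\quad\{1,4\},\quad\{2,3\},\quad\{3\},\quad\{3,4\}.$$
Let $A=\{1,3\}$ and $B=\{1,2\}$. Then $\underline P_\bullet(A\mid B)=h(a,c,t,r)>\tau$, and $\underline P_\bullet(A\mid B^c)\ge\underline P_{\mathfrak B}(A\mid B^c)=\tau$. But
$$\underline P(A)=\frac{a+a'}{(a+c+r)+(a'+1+t)}<\tau,\qquad\overline P(A)=1.$$
So $\{B,B^c\}$ contracts $A$. ∎

## 4. Order independence leaves no middle ground

The midpoint and harmonic rules depend on how the evidence is divided into stages. This section shows that every other compromise does too.

**Theorem 4.1** (*Only two rules are order independent*). *Let $2\le k\le\infty$. A rule on $\mathcal C_k$ satisfies (R1) and (R2) and is order independent if and only if it is Dempster's rule or the Geometric rule.*

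Both rules have these properties. Each keeps positive lower probabilities positive inside $B$, and successive ratios of upper, or of lower, probabilities cancel. For the converse, fix a rule with the stated properties. It is regular, so Lemma 2.3 supplies a function $h$.

### 4.1 Convexity and a functional equation

For $0<\theta<1$ and $(x,y)\in[0,1]^2$, define
$$g_\theta(x,y)=h\big((1-\theta)x,\ (1-\theta)(1-x),\ \theta y,\ \theta(1-y)\big),\qquad \ell_\theta(x,y)=(1-\theta)x+\theta y.$$
The Geometric rule has $g_\theta(x,y)=x$, and Dempster's rule has $g_\theta=\ell_\theta$.

We probe $g_\theta$ with *test priors*. Take two belief functions on a set $B$, with mass functions $\mu$ and $\mu'$, and one further point $*$. Give mass $(1-\theta)\mu(F)$ to $F$ and mass $\theta\mu'(F)$ to $F\cup\{*\}$. For $E\subseteq B$, let $z_E=(x_E,y_E)$ list the values of the two belief functions at $E$. By Lemma 2.3,
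$$\underline P_\bullet(E\mid B)=g_\theta(z_E).\tag{4.1}$$

This posterior is 2-monotone. Taking $\mu$ and $\mu'$ to be probabilities on four points shows that $g_\theta$ is nondecreasing, that $g_\theta(0,0)=0$ and $g_\theta(1,1)=1$, and that
$$g_\theta(z+v+w)-g_\theta(z+v)\ge g_\theta(z+w)-g_\theta(z)\tag{4.2}$$
for nonnegative vectors with $z+v+w\le(1,1)$.

In particular, $g_\theta$ is bounded and midpoint convex on each horizontal and each vertical segment. It is therefore convex on the segment and continuous in its interior.

**Lemma 4.2** (*One interior point suffices*). *If $g_\theta=\ell_\theta$ at $(1,0)$ and at some point of $(0,1)^2$, then $g_\theta=\ell_\theta$ everywhere.*

*Proof.* The difference $f=g_\theta-\ell_\theta$ satisfies (4.2) and vanishes at $(0,0)$, $(1,0)$ and $(1,1)$. By convexity, $f\le0$ on the bottom and right edges. By (4.2), $f(x,y)\le f(x,0)+f(1,y)\le0$.

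A nonpositive convex function that vanishes at an interior point of a segment vanishes on the whole segment. Apply this to the horizontal segment through the given point, and then to every vertical segment. ∎

To express order independence, write $\Psi(p,b,u,v)=h(p,\ b-p,\ u-v-p,\ 1-u-b+p)$. This is $h$ as a function of the lower probabilities of $A$, $C$, $A\cup C^c$ and $C^c$, for $A\subseteq C$. Explicitly,
$$\Psi(p,b,u,v)=\begin{cases}p/b,&b+v=1,\\[4pt] g_\tau\Big(\dfrac pb,\dfrac{u-v-p}{1-b-v}\Big)\ \text{ with }\tau=\dfrac{1-b-v}{1-v},&b+v<1.\end{cases}\tag{4.3}$$

**Lemma 4.3** (*One step equals two*). *Let $z_A,z_C,z_W,z_D\in[0,1]^2$ satisfy*
$$x_C>0,\qquad z_A\le z_C,\qquad z_A+z_D\le z_W,\qquad z_W+z_C-z_A\le(1,1).$$
*Then $g_\theta(z_C)>0$, and*
$$\Psi\big((1-\theta)x_A,(1-\theta)x_C,\ell_\theta(z_W),\ell_\theta(z_D)\big)=\Psi\big(g_\theta(z_A),g_\theta(z_C),g_\theta(z_W),g_\theta(z_D)\big).\tag{4.4}$$

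*Proof.* Let $A=\{1\}$, $C=\{1,2\}$, $D=\{3\}$, $W=\{1,3\}$ and $B=\{1,2,3\}$. Use the test prior in which $(\mu,\mu')$ gives these five sets the masses
$$z_A,\qquad z_C-z_A,\qquad z_D,\qquad z_W-z_A-z_D,\qquad (1,1)-z_W-z_C+z_A.$$
The left side of (4.4) is $\underline P_\bullet(A\mid C)$.

Now update on $B$ first. By (4.1) and order independence, $g_\theta(z_C)>0$. Also $z_{\{2\}}=(0,0)$ and $z_{\{2,3\}}=z_D$. So the marginal of $A\subseteq C$ under this posterior has $m_{23}=0$, and its top mass is nonnegative by (2.2). By Lemma 2.3, the second update gives the right side of (4.4). ∎

**Lemma 4.4** (*One value of $\theta$ suffices*). *If $g_\theta=\ell_\theta$ for some $\theta$, then $h$ is Dempster's formula. If $g_\theta(x,y)\equiv x$ for some $\theta$, then $h$ is the Geometric formula.*

*Proof.* Scale a given profile so that $a+c\le1-\theta$ and $t+r\le\theta$. Take
$$z_A=\Big(\frac a{1-\theta},\frac t\theta\Big),\quad z_C=\Big(\frac{a+c}{1-\theta},\frac{t+r}\theta\Big),\quad z_D=(1,1)-z_C,\quad z_W=z_A+z_D.$$
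The left side of (4.4) is $h(a,c,t,r)$. Since $g_\theta$ is linear, $g_\theta(z_C)+g_\theta(z_D)=1$. The right side is then $g_\theta(z_A)/g_\theta(z_C)$, which is the asserted formula. ∎

### 4.2 Solving the equation

**Lemma 4.5.** *The function $h$ is Dempster's formula or the Geometric formula.*

*Proof.* Put $q_\theta=g_\theta(1,0)$. By Lemma 4.3, $g_\theta(x,0)>0$ for all $x>0$.

*Step 1: the Geometric case.* Suppose that $q_\theta=1$ for some $\theta$. By (4.2),
$$0\le g_\theta(x,y)-g_\theta(x,0)\le g_\theta(1,y)-g_\theta(1,0)=0.$$
Take $z_A=(x,0)$, $z_C=(1,0)$, $z_W=(x,1)$ and $z_D=(0,1)$. Then (4.4) reads $x=g_\theta(x,0)$, and Lemma 4.4 gives the Geometric formula. From now on, assume that $q_\theta<1$ for every $\theta$.

*Step 2: Dempster's case.* Fix $\theta$, and write $q=q_\theta$ and $\theta'=1-q$. Take $z_A=(x,0)$, $z_C=(1,0)$, $z_W=(x,y)$ and $z_D=(0,0)$. Then (4.4) reads $g_\theta(x,y)=g_{\theta'}(x',y')$, where
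$$x'=\frac{g_\theta(x,0)}q,\qquad y'=\frac{g_\theta(x,y)-g_\theta(x,0)}{1-q}.$$
By direct calculation, $\ell_{\theta'}(x',y')$ also equals $g_\theta(x,y)$. Therefore
$$g_{\theta'}(x',y')=\ell_{\theta'}(x',y').\tag{4.5}$$

The choice $(x,y)=(1,0)$ gives $(x',y')=(1,0)$. For $0<x<1$, positivity and convexity give $0<x'\le x<1$. If $0<y'<1$ for any such $x$ and any $\theta$ and $y$, then Lemmas 4.2 and 4.4 give Dempster's formula.

It remains to exclude the possibility that
$$g_\theta(x,y)-g_\theta(x,0)\in\{0,\,1-q_\theta\}\qquad\text{for all }\theta,\ \ 0<x<1,\ \ 0\le y\le1.\tag{4.6}$$

*Step 3: consequences of (4.6).* By convexity in $y$, the difference in (4.6) is at most $y(1-q_\theta)$. It therefore vanishes for $y<1$.

Let $0<p<1$, $0<x<1$ and $0\le y<1$. Take $z_A=(px,0)$, $z_C=(p,0)$, $z_D=(1-p,y)$ and $z_W=z_A+z_D$. The right side of (4.4) does not depend on $y$. The left side is $g_\tau(x,0)$, where
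$$\frac\tau{1-\tau}=\frac{\theta(1-y)}{(1-\theta)p}.$$
Varying $y$, with $p$ arbitrarily small, shows that $g_\tau(x,0)$ is the same for all $\tau\in(0,1)$.

Fix $\theta$, $q$ and $\theta'$ as in Step 2. By (4.5) with $y=0$, the convex function $g_{\theta'}(\cdot,0)$ agrees with $x\mapsto qx$ at $0$, at $1$ and at an interior point. So it agrees everywhere, and
$$g_\tau(x,0)=qx\qquad(0<\tau<1,\ 0<x<1).\tag{4.7}$$

*Step 4: the contradiction.* The function $g_\theta(x,1)-g_\theta(x,0)$ is continuous on $(0,1)$. By (4.6), it is identically $0$ or identically $1-q$ there.

If it is $0$, take $z_A=(\frac14,0)$, $z_C=(\frac12,0)$, $z_W=(\frac34,1)$ and $z_D=(\frac12,1)$. By (4.3) and (4.7), equation (4.4) becomes
$$\tfrac12=\Psi\big(\tfrac q4,\tfrac q2,\tfrac{3q}4,\tfrac q2\big)=\tfrac q2.$$

If it is $1-q$, take $z_A=(\frac14,0)$, $z_C=(\frac12,1)$, $z_W=(\frac34,0)$ and $z_D=(\frac12,0)$. Equation (4.4) becomes
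$$\tfrac q2=\Psi\big(\tfrac q4,1-\tfrac q2,\tfrac{3q}4,\tfrac q2\big)=\frac q{4-2q}.$$

Each equation contradicts $0<q<1$. ∎

### 4.3 From belief functions to capacities of order two

*Proof of Theorem 4.1.* By Lemmas 2.3 and 4.5, the rule agrees with one fixed rule, Dempster's or the Geometric, on all marginals with nonnegative top mass. This settles $k\ge3$.

Let $k=2$, and let $\underline P$ be a 2-monotone capacity on $B=\{1,2,3\}$ with $m_{123}=-d<0$. By (2.2), $d\le m_{ij}\le1$ for each pair. We must identify $\varphi(m)=\underline P_\bullet(\{1\}\mid\{1,2\})$. We do so by exhibiting $\underline P$ as a posterior on $\{1,2,3,4\}$.

*The Geometric case.* Give mass $m(F)/2$ to each $F\subseteq B$, and mass $1/2$ to $\{1,2,3,4\}$. This prior is 2-monotone. For $\emptyset\ne E\subsetneq B$, the marginal of $E\subseteq B$ has top mass $1/2$. So the update on $B$ is Geometric, and it returns $\underline P$.

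The marginal of $\{1\}\subseteq\{1,2\}$ has top mass $(1-d)/2\ge0$, so the direct update is Geometric too. Order independence gives $\varphi(m)=\underline P(\{1\})/\underline P(\{1,2\})$.

*Dempster's case.* Let $\rho$ be Dempster's value for $m$. Lemma 2.3 gives $\varphi(m)\le\rho$. For $0<\varepsilon\le1/2$, define a prior by
$$\underline Q(E)=\varepsilon\underline P(E),\qquad\underline Q(E\cup\{4\})=\underline P(E)\qquad(E\subseteq B).$$
It is a mixture of the 2-monotone capacities $F\mapsto\underline P(F\cap B)$ and $F\mapsto\underline P(F\cap B)\mathbf 1\{4\in F\}$.

The marginal of $E\subseteq B$ has top mass $(1-\varepsilon)\{1-\underline P(E)-\underline P(B\setminus E)\}\ge0$. So the update on $B$ is Dempster's, and it returns $\underline P$. Hence $\varphi(m)=\varphi(m')$, where $m'$ is the marginal of $\{1\}\subseteq\{1,2\}$ under $\underline Q$.

This marginal has Dempster value $\rho$, and it gives $\{1,2\}$ the same upper probability as $m$ does. With $\delta=\varepsilon d$, it satisfies
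$$m'_{123}=m_{123}+(1-\varepsilon)m_{12}\ge-\delta,\qquad m'_{13}=m_{13}+(1-\varepsilon)m_1\ge2\delta.$$

In $m'$, adjoin a point $z$ and move mass $\delta$ from $\{1,3\}$ to $\{1,z,3\}$. Removing this mass preserves (2.2), so the result is 2-monotone. Condition on $\{1,2,z\}$. The event $\{1,z\}$ has marginal $m'$. The smaller event $\{1\}$ has top mass $m'_{123}+\delta\ge0$, so Dempster's formula applies to it. Therefore
$$\varphi(m)=\varphi(m')\ge\rho-\frac{\delta}{\overline P(\{1,2\})}.$$
Letting $\varepsilon\to0$ gives $\varphi(m)=\rho$. ∎

**Corollary 4.6.** *Every order-independent rule satisfying (R1) and (R2) incurs sure loss in the three prisoners problem.*

## 5. What would have to be given up?

### 5.1 Two ways out

Corollaries 3.4 and 4.6 are impossibility statements, so it matters which assumptions drive them. For belief functions, each can be escaped by dropping one requirement.

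*Without (R2), order independence is compatible with avoiding sure loss.* Transfer the weight $m(F)|F\cap B|/|F|$ to $F\cap B$ and renormalize, as in the proxy updating of Gul and Pesendorfer (2018). The weights multiply under successive updates, so the rule is order independent. Let $P$ spread each mass uniformly over its set. Then $P$ dominates the prior and $P(\cdot\mid B)$ dominates the posterior, so there is no sure loss. The price is that the answer depends on how many points are used to describe each possibility.

*Without (R3), learning from ignorance is compatible with avoiding sure loss.* Use (2.1) with $\alpha=\underline P(B)$ and $\beta=1$. Given a partition, divide the mass of each set among its nonempty intersections with the cells, in proportion to the lower probabilities of those cells. A cell $B$ that meets the set receives a share of at least $\underline P(B)$. The resulting probability has $P(A)\ge a+\alpha t$ and $P(B\setminus A)\le c+r$, which excludes sure loss as in Theorem 3.1.

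With masses $1/2$ on $\{1,2\}$ and on $\{1,3\}$, this rule takes the event $\{1\}$ from $[0,1]$ to $[1/3,1]$ upon observing $\{1,2\}$. The price is that inference within a stratum depends on the sizes of strata already ruled out.

### 5.2 Choosing a rule

Our results concern finite spaces and conditioning events of positive lower probability. The sure loss guarantee covers one update on one partition, so the midpoint and harmonic rules should be applied to the total evidence. Within these limits, the choice among regular rules is as follows.

| Requirement | Rule |
|---|---|
| Order independence | Dempster's or Geometric, and no other |
| No contraction, and never wider than generalized Bayes | Generalized Bayes, and no other |
| Tightest without sure loss, order 2 | Generalized Bayes |
| Tightest without sure loss, order 3 or more | Harmonic |
| Tightest without sure loss on binary partitions | Midpoint |

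Each of the three rules studied by Gong and Meng is thus singled out by a natural requirement. For belief functions there is also a fourth: an analyst whose concern is sure loss can use the harmonic rule, and no regular rule with that guarantee is tighter on any event.
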